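\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tri}[3]{\langle #1,#2\,|\,#3\rangle}
\newcommand{\cls}[3]{[#1,#2\,|\,#3]}
\newcommand{\tABC}{\tri{A}{B}{C}}

\title{A short proof of the connectivity of the representations\\ of a semi-elementary imset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kashimura, Sei, Takemura and Tanaka \cite{kstt} proved that any two ways of writing a semi-elementary imset as a sum of elementary imsets are connected by two-by-two basic relations. Their proof analyzes the ``rifts'' of such a sum and removes them in a carefully chosen order. We give a much shorter proof, in which the summands are allowed to be semi-elementary. If there is more than one summand, then two coordinates of the sum single out a pair of summands which the semi-graphoid identity rewrites with smaller conditioning sets. The theorem follows by induction.
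\end{abstract}

\section{Introduction}
\label{sec:intro}

Studen\'y's imsets \cite{studeny} encode conditional independence statements as integer vectors, so that inference rules become linear identities. This paper gives a short, self-contained proof of the main theorem of \cite{kstt}, which describes how the decompositions of one statement into elementary statements are related.

Fix a finite set $N$. Juxtaposition of sets denotes their union, and a lower-case letter denotes both an element and its singleton. A \emph{triplet} $\tri{X}{Y}{Z}$ consists of three pairwise disjoint subsets of $N$, and $Z$ is its \emph{conditioning set}. Its \emph{semi-elementary imset} is the function
\[
u_{\tri{X}{Y}{Z}}=\delta_{XYZ}+\delta_{Z}-\delta_{XZ}-\delta_{YZ}
\]
on the subsets of $N$, where $\delta_S$ equals $1$ at $S$ and $0$ elsewhere. It is symmetric in $X$ and $Y$, and it satisfies the \emph{semi-graphoid identity}
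\begin{equation}
\label{eq:semigraphoid}
u_{\tri{X}{Y_1Y_2}{Z}}=u_{\tri{X}{Y_1}{Z}}+u_{\tri{X}{Y_2}{Y_1Z}}.
\end{equation}
The imsets $u_{\tri{a}{b}{\Gamma}}$ are called \emph{elementary}. Expanding $u_{\tri{a}{b_1b_2}{\Gamma}}$ by \eqref{eq:semigraphoid} in the two possible orders gives the \emph{two-by-two basic relation}
\begin{equation}
\label{eq:basic}
u_{\tri{a}{b_1}{\Gamma}}+u_{\tri{a}{b_2}{b_1\Gamma}}
=u_{\tri{a}{b_2}{\Gamma}}+u_{\tri{a}{b_1}{b_2\Gamma}}.
\end{equation}
By symmetry, this includes the relation obtained from $u_{\tri{a_1a_2}{b}{\Gamma}}$.

A \emph{representation} of $u_{\tABC}$ is an expression of it as an unordered sum of elementary imsets, with repetitions allowed. The representations form the \emph{fiber} $\cF_{\tABC}$. A \emph{move} replaces two summands which make up one side of \eqref{eq:basic} by the two on the other side.

\begin{theorem}[{\cite[Theorem 1]{kstt}}]
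\label{thm:main}
For every triplet $\tABC$, any two elements of $\cF_{\tABC}$ are joined by a sequence of moves within $\cF_{\tABC}$.
\end{theorem}

In the language of Markov bases \cite{ds}, the quadratic moves suffice for these fibers, although they do not suffice for all fibers \cite{hmssw}. See \cite{cones} for the geometry of the cone of elementary imsets, and \cite{alkeswani} for recent computations with few variables. The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. It arranges the summands in an $|A|\times|B|$ array, classifies the ways in which neighboring cells meet, and groups the mismatches into rifts. It then proves that some rift is always in a position to be removed. None of these steps is needed below.

We do retain two easy facts from \cite{kstt}, namely Lemmas~\ref{lem:face} and~\ref{lem:order}, and we prove both. Our induction was suggested by the deletion of a corner block from a floorplan \cite{hong,abp}. Its single step is an algebraic counterpart of the rotation of an edge in a rectangulation \cite{lr,css}. No result about floorplans or rectangulations is used.

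Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} derives Theorem~\ref{thm:main} from a statement about sums of semi-elementary imsets. Section~\ref{sec:example} illustrates the induction and is not needed for the argument. Section~\ref{sec:proofs} contains the remaining proofs.

\section{Preliminaries}
\label{sec:prelim}

Let $\cE(N)$ be the set of elementary imsets and let $\NN=\{0,1,2,\dots\}$. A \emph{formal sum} is a vector $\theta\in\NN^{\cE(N)}$, and its \emph{value} is $\sum_u\theta_u u$. Thus $\cF_{\tABC}$ consists of the formal sums of value $u_{\tABC}$. We write $e_{\tri{a}{b}{\Gamma}}$ for the formal sum whose only summand is $u_{\tri{a}{b}{\Gamma}}$.

Two formal sums are \emph{equivalent} if a sequence of moves takes one to the other. Moves preserve the value. Hence each equivalence class has a value, and a sequence of moves never leaves the fiber in which it starts. A move remains available when further summands are added, so addition of classes is well defined. Theorem~\ref{thm:main} asserts that $\cF_{\tABC}$ is a single class.

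We record one observation.
\begin{equation}
\label{eq:nonzero}
\text{A non-empty sum of imsets $u_{\tri{X_i}{Y_i}{Z_i}}$ with all $X_i,Y_i\neq\emptyset$ is non-zero.}
\end{equation}
Indeed, the $i$th summand equals $1$ at $Z_i$ and is negative only at proper supersets of $Z_i$, so the sum is positive at any $Z_i$ of least cardinality. In particular, if $A$ or $B$ is empty, then $u_{\tABC}=0$ and the fiber contains only the empty sum.

From now on we fix $\tABC$ with $A,B\neq\emptyset$. A triplet $\tri{X}{Y}{Z}$ is \emph{admissible} if
\[
\emptyset\neq X\subseteq A,\qquad \emptyset\neq Y\subseteq B,\qquad C\subseteq Z\subseteq ABC.
\]

\begin{lemma}
\label{lem:face}
Every summand of a representation of $u_{\tABC}$ is the imset of an admissible triplet $\tri{a}{b}{\Gamma}$.
\end{lemma}

This known fact is built into the definition of the fiber in \cite[Section 2]{kstt}. We prove it in Section~\ref{sec:proofs}, to confirm that the definitions with and without this restriction agree.

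\section{Main results}
\label{sec:main}

We first attach a class to every triplet $\tri{X}{Y}{Z}$. Choose orderings $x_1,\dots,x_p$ of $X$ and $y_1,\dots,y_q$ of $Y$, and form the \emph{standard representation}
\begin{equation}
\label{eq:standard}
\sum_{i=1}^{p}\sum_{j=1}^{q} e_{\tri{x_i}{y_j}{x_1\cdots x_{i-1}\,y_1\cdots y_{j-1}\,Z}}.
\end{equation}
Its value is $u_{\tri{X}{Y}{Z}}$, by repeated use of \eqref{eq:semigraphoid}.

\begin{lemma}[{cf.\ \cite[Proposition 3]{kstt}}]
\label{lem:order}
The class of \eqref{eq:standard} does not depend on the orderings.
\end{lemma}

\begin{proof}
By symmetry, and because adjacent transpositions generate all permutations, it suffices to interchange $y_j$ and $y_{j+1}$. For each $i$, only the summands indexed by $(i,j)$ and $(i,j+1)$ change. They change by the move \eqref{eq:basic} with $a=x_i$, $b_1=y_j$, $b_2=y_{j+1}$ and $\Gamma=x_1\cdots x_{i-1}y_1\cdots y_{j-1}Z$.
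\end{proof}

Denote this class by $\cls{X}{Y}{Z}$, or by $[\tau]$ if $\tau=\tri{X}{Y}{Z}$. It is symmetric in $X$ and $Y$, and it is zero if either is empty. Listing $Y_1$ before $Y_2$ in \eqref{eq:standard} shows that the semi-graphoid identity holds for classes:
\[
\cls{X}{Y_1Y_2}{Z}=\cls{X}{Y_1}{Z}+\cls{X}{Y_2}{Y_1Z}.
\]
Consequently, for pairwise disjoint $X,X',Y_0,Y',C$, we have the \emph{exchange identity}
\begin{equation}
\label{eq:exchange}
\cls{X}{Y_0Y'}{C}+\cls{X'}{Y'}{XY_0C}
=\cls{X}{Y_0}{C}+\cls{XX'}{Y'}{Y_0C},
\end{equation}
since both sides equal $\cls{X}{Y_0}{C}+\cls{X}{Y'}{Y_0C}+\cls{X'}{Y'}{XY_0C}$.

Read from left to right, \eqref{eq:exchange} removes $X$ from a conditioning set. In Section~\ref{sec:proofs} we show that such an exchange is always available until only one summand is left. This gives the following statement.

\begin{proposition}
\label{prop:main}
If $\tau_1,\dots,\tau_k$ are admissible triplets with $u_{\tau_1}+\dots+u_{\tau_k}=u_{\tABC}$, then
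\[
[\tau_1]+\dots+[\tau_k]=\cls{A}{B}{C}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta\in\cF_{\tABC}$. By Lemma~\ref{lem:face}, $\theta=e_{\tau_1}+\dots+e_{\tau_k}$ with all $\tau_i$ admissible. The class of $e_{\tau_i}$ is $[\tau_i]$ by definition. By Proposition~\ref{prop:main}, the class of $\theta$ is therefore $\cls{A}{B}{C}$, which does not depend on $\theta$.
\end{proof}

\section{A computational example}
\label{sec:example}

Let $A=a_1a_2a_3$, $B=b_1b_2b_3$ and $C=\emptyset$. The representation
\begin{align*}
u_{\tri{A}{B}{\emptyset}}={}&
u_{\tri{a_1}{b_1}{\emptyset}}+u_{\tri{a_2}{b_1}{a_1}}+u_{\tri{a_3}{b_3}{a_1a_2}}\\
&+u_{\tri{a_2}{b_2}{b_1}}+u_{\tri{a_1}{b_3}{a_2b_1}}+u_{\tri{a_3}{b_1}{a_1a_2b_3}}\\
&+u_{\tri{a_2}{b_3}{b_1b_2}}+u_{\tri{a_3}{b_2}{a_2b_1b_3}}+u_{\tri{a_1}{b_2}{a_2a_3b_1b_3}}
\end{align*}
is the example in \cite{kstt} that cannot be produced by repeated splitting with \eqref{eq:semigraphoid}. Merging summands alone therefore cannot reduce it to one term. Table~\ref{tab:example} reduces it by twelve exchanges.

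In each row, \eqref{eq:exchange} or its mirror image is applied to $\tau_1$ and $\tau_2$. They are replaced by the $\tau_1$ of the next row and, in four cases, by one further triplet. The \emph{weight} is the total size of all conditioning sets before the exchange.

\begin{table}[htbp]
\caption{Reduction of a representation to a single triplet}
\label{tab:example}
\[
\begin{array}{clll}
\text{weight}&\tau_1&\tau_2&\text{further triplet}\\ \hline
18&\tri{a_1}{b_1}{\emptyset}&\tri{a_2}{b_1}{a_1}&\\
17&\tri{a_1a_2}{b_1}{\emptyset}&\tri{a_1}{b_3}{a_2b_1}&\tri{a_1}{b_1b_3}{a_2}\\
16&\tri{a_2}{b_1}{\emptyset}&\tri{a_2}{b_2}{b_1}&\\
15&\tri{a_2}{b_1b_2}{\emptyset}&\tri{a_2}{b_3}{b_1b_2}&\\
13&\tri{a_2}{B}{\emptyset}&\tri{a_3}{b_2}{a_2b_1b_3}&\tri{a_2a_3}{b_2}{b_1b_3}\\
12&\tri{a_2}{b_1b_3}{\emptyset}&\tri{a_1}{b_1b_3}{a_2}&\\
11&\tri{a_1a_2}{b_1b_3}{\emptyset}&\tri{a_3}{b_1}{a_1a_2b_3}&\tri{A}{b_1}{b_3}\\
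9&\tri{a_1a_2}{b_3}{\emptyset}&\tri{a_3}{b_3}{a_1a_2}&\\
7&\tri{A}{b_3}{\emptyset}&\tri{A}{b_1}{b_3}&\\
6&\tri{A}{b_1b_3}{\emptyset}&\tri{a_1}{b_2}{a_2a_3b_1b_3}&\tri{a_1}{B}{a_2a_3}\\
4&\tri{a_2a_3}{b_1b_3}{\emptyset}&\tri{a_2a_3}{b_2}{b_1b_3}&\\
2&\tri{a_2a_3}{B}{\emptyset}&\tri{a_1}{B}{a_2a_3}&\\
0&\tri{A}{B}{\emptyset}&&
\end{array}
\]
\end{table}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $Z_i$ be the conditioning set of $\tau_i$. We use strong induction on the weight $|Z_1|+\dots+|Z_k|$.

First evaluate the sum at $C$. We have $u_{\tABC}(C)=1$, and $u_{\tau_i}$ is supported on supersets of $Z_i\supseteq C$. Hence some $Z_i$ equals $C$, say
\[
\tau_1=\tri{X}{Y}{C}.
\]
If $X=A$ and $Y=B$, the other summands add up to zero. Then $k=1$ by \eqref{eq:nonzero}, and the assertion holds.

Otherwise evaluate the sum at $S=XYC$. This set differs from $ABC$ and meets both $A$ and $B$, so $u_{\tABC}(S)=0$. Since $u_{\tau_1}(S)=1$, another summand is negative at $S$, say that of $\tau_2=\tri{X'}{Y'}{Z_2}$. Thus $Y'Z_2=S$ or $X'Z_2=S$. The statement is unchanged if we interchange the first two entries of $\tABC$ and of every $\tau_i$, so we may assume that $Y'Z_2=S$. Then $Y'\subseteq S\cap B=Y$ and $Z_2=S\setminus Y'$. With $Y_0=Y\setminus Y'$, this says that
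\[
\tau_1=\tri{X}{Y_0Y'}{C},\qquad \tau_2=\tri{X'}{Y'}{XY_0C}.
\]
Replace these two triplets by
\[
\tri{X}{Y_0}{C},\qquad \tri{XX'}{Y'}{Y_0C},
\]
omitting the first if $Y_0=\emptyset$. The new triplets are admissible. By \eqref{eq:exchange}, the sum of the classes is unchanged, and hence so is its value $u_{\tABC}$. The weight has dropped by at least $|X|\geq1$, so the induction hypothesis gives the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:face}]
For $T\subseteq N$ consider the linear functionals
\[
P_T(u)=\sum_{S\supseteq T}u(S),\qquad Q_T(u)=\sum_{S\subseteq T}u(S).
\]
On $u=u_{\tri{X}{Y}{Z}}$ each of them equals $0$ or $1$, and inspection of the four terms of $u$ gives
\begin{align*}
P_T(u)=1&\iff T\subseteq XYZ\text{ and $T$ meets both $X$ and $Y$},\\
Q_T(u)=1&\iff Z\subseteq T\text{ and $T$ contains neither $X$ nor $Y$}.
\end{align*}
Let $u_{\tri{a}{b}{\Gamma}}$ be a summand of a representation. The functionals $P_{ab}$, $P_{ab\Gamma}$ and $Q_\Gamma$ equal $1$ on this summand and are non-negative on the others. Hence all three equal $1$ on $u_{\tABC}$. The first shows that $a\in A$ and $b\in B$, after interchanging $a$ and $b$ if necessary. The second gives $\Gamma\subseteq ABC$, and the third gives $C\subseteq\Gamma$.
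\end{proof}

\end{document}
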